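# Persistent homology of unions of ellipsoids: a Delaunay filtration and the sharp cost of anisotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse approximations of the Gaussian trimmed log-likelihood describe a shape in $\mathbb R^d$ by $m$ growing ellipsoids, each with its own centre, covariance matrix and weight. For Euclidean or Bregman balls, the persistent homology of such a union is carried by a Delaunay triangulation with $O(m^{\lceil d/2\rceil})$ simplices. Brécheteau asked in 2018 whether these methods extend to ellipsoids. We answer this question in every fixed dimension $d$.

Let $r$ be the dimension of the affine hull of the inverse covariance matrices. We prove that a Delaunay triangulation built in the space of Gaussian parameters carries the exact persistent homology, with $O(m^{\lceil (d+r)/2\rceil})$ simplices. Our main result is that the largest possible number of bars has order $m^{\min(d,\lceil (d+r)/2\rceil)}$, and that this order is reached with diagonal covariance matrices arbitrarily close to the identity. Hence the Delaunay filtration has optimal worst-case size for $r\le d$, and an arbitrarily small anisotropy can raise the number of bars from $m^{\lceil d/2\rceil}$ to $m^d$.

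For non-negative weights and covariance eigenvalues in $[1,\kappa^2]$, we also show that $O(m\min(m,\kappa)^{d-1})$ bars can span a given interval of fixed ratio. This order is attained for large $\kappa$. For fixed $\kappa$, a filtration of size linear in $m$ approximates the whole diagram.

## 1 Introduction

Suppose that a shape $\mathcal M\subset\mathbb R^d$ is observed through a noisy sample. Topological Data Analysis estimates its homology from the persistence [15] of the sublevel sets of a distance-like function, such as the distance-to-measure [11]. These sets are unions of balls. To follow the local directions of the data, Brécheteau [7] replaced the distance-to-measure with the Gaussian trimmed log-likelihood, and introduced its sparse approximation, the $m$-PLM. Up to a factor $-2$, the $m$-PLM is a function of the form

$$x\mapsto\min_{i\in[\![1,m]\!]}\ (x-c_i)^T\Sigma_i^{-1}(x-c_i)+\omega_i. \tag{1}$$

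Its sublevel sets are unions of $m$ ellipsoids. Filtrations by ellipsoids have since been used for clustering [8] and for homology inference [20].

For balls, persistence is read from the Delaunay triangulation, which has $O(m^{\lceil d/2\rceil})$ simplices [1, 23]. This order is optimal, even for the Betti numbers of a single union [16]. Edelsbrunner and Wagner [17] extended the Delaunay approach to Bregman divergences, using the diagrams of [4]. The conclusion of [7] asks whether their methods can be adapted to (1). The obstacle is that the Voronoi cells of (1) may be disconnected [22], so that the nerve theorem does not apply to them. To our knowledge, the exact simplicial model available so far is the Čech complex [8, 18], whose $d$-skeleton has about $m^{d+1}$ simplices.

We show that a Delaunay complex does exist, and we determine what anisotropy costs. If the matrices $\Sigma_i^{-1}$ span an affine space of dimension at most $r$, the largest number of bars is

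$$\Theta\big(m^{K}\big),\qquad K=\min\Big(d,\Big\lceil\frac{d+r}2\Big\rceil\Big).$$

A grid of very thin ellipsoids has about $m^d$ holes, so one might expect the cost to come from elongation. It does not: our lower bound holds for ellipsoids as close to unit-speed balls as one wishes. Elongation only governs the number of long bars.

The lifting behind our complex is the one used for anisotropic Voronoi diagrams in [5]. The new points are the exactness of the resulting filtration (Theorem 8) and, above all, the lower bound (Theorem 9). The results on long bars adapt the grid argument of [14] and the sparse filtrations of [10, 24]. A related approximation of minimisation diagrams appears in [19]. All statements concern general functions of the form (1). We do not claim that the extremal ones are the $m$-PLM of some distribution.

Section 2 introduces the filtration and its critical simplices. Section 3 builds the Delaunay filtration and states the main theorem. Section 4 deals with long bars and sparse approximation, and Section 5 gives an explicit example. The longer proofs follow the references.

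## 2 Unions of growing ellipsoids

Homology is taken over a fixed field. Constants $C_d$ and $c_d$, and those implicit in $O(\cdot)$, depend only on $d$. We write $|\cdot|$ for the Euclidean norm.

### 2.1 The filtration

**Definition 1.** A *weighted codebook* is a family of functions
$$q_i(x)=(x-c_i)^T\Sigma_i^{-1}(x-c_i)+\omega_i,\qquad i\in[\![1,m]\!],$$
with $c_i\in\mathbb R^d$, $\Sigma_i$ positive definite and $\omega_i\in\mathbb R$. Its *anisotropy dimension* is the dimension of the affine hull of the $\Sigma_i^{-1}$. We set
$$E_i(t)=\{q_i\le t\},\qquad X_t=\bigcup_iE_i(t).$$
The *bars* of the codebook are the intervals of the barcode of $(H_*(X_t))_{t\in\mathbb R}$, in all degrees and with multiplicity.

For a non-empty $\sigma\subset[\![1,m]\!]$, the first time at which the corresponding ellipsoids meet is
$$t(\sigma)=\min_{x}\max_{i\in\sigma}q_i(x).$$
Let $\mathcal A$ be a simplicial complex with vertices in $[\![1,m]\!]$. We filter it by $\mathcal A_t=\{\sigma\in\mathcal A\mid t(\sigma)\le t\}$. We write $\mathcal A[I]$ for the subcomplex of simplices with all their vertices in $I$, and we set $I(x,t)=\{i\mid q_i(x)\le t\}$.

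We use the Vietoris–Begle theorem [3] in the following form: a continuous surjection between compact triangulable spaces, whose fibres are contractible and triangulable, induces isomorphisms in homology.

**Lemma 2.** *Assume that $\mathcal A[I(x,t)]$ is non-empty and contractible for all $t$ and all $x\in X_t$. Then $H_*(\mathcal A_t)\cong H_*(X_t)$, and these isomorphisms commute with the inclusions in $t$.*

*Proof.* Consider the compact semi-algebraic set
$$R_t=\bigcup_{\sigma\in\mathcal A}\Big(|\sigma|\times\bigcap_{i\in\sigma}E_i(t)\Big),$$
where $|\sigma|$ is the geometric simplex. The first projection maps $R_t$ onto $|\mathcal A_t|$. Its fibre over an interior point of $\sigma$ is the convex set $\bigcap_{i\in\sigma}E_i(t)$. The second projection maps $R_t$ onto $X_t$, and its fibre over $x$ is $|\mathcal A[I(x,t)]|$. Both projections induce isomorphisms in homology, and both commute with the inclusions. □

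The full simplex on $[\![1,m]\!]$ satisfies the assumption. The corresponding filtration is the Čech filtration $(\mathcal C_t)$. It gives the following standard bound.

**Lemma 3.** *There are at most $\binom m{p+1}$ bars in degree $p$, and none in degree $p\ge d$. Moreover, some subfiltration of $(\mathcal C_t)$ with $O(m^d)$ simplices has exactly the same bars.*

*Proof.* Distinct bars of degree $p$ are created by distinct $p$-simplices. A compact semi-algebraic subset of $\mathbb R^d$ has no homology in degree $p\geq d$.

Order the $d$-simplices by their value. Keep those whose boundary is not a linear combination of the boundaries of earlier ones, together with all simplices of lower dimension. At most $\binom md$ simplices of dimension $d$ are kept. At each level, the new complex has the same $(d-1)$-skeleton and the same $(d-1)$-boundaries as $\mathcal C_t$, and it has no non-zero $d$-cycle. □

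### 2.2 Critical simplices

Lower bounds will come from counting critical simplices. Our construction uses non-linear coordinates, so we define them for arbitrary smooth functions.

**Definition 4.** Let $(f_i)$ be a finite family of smooth functions on $\mathbb R^N$. A set $\sigma$ of indices is *critical* at $z$, with value $t$, if there are positive multipliers $(\lambda_i)_{i\in\sigma}$ of sum $1$ such that:

- (a) $f_i(z)=t$ for $i\in\sigma$, and $f_j(z)>t$ for $j\notin\sigma$;
- (b) $\sum_{i\in\sigma}\lambda_i\nabla f_i(z)=0$;
- (c) the vectors $\nabla f_i(z)$, $i\in\sigma$, are affinely independent;
- (d) $\sum_{i\in\sigma}\lambda_i\nabla^2f_i(z)$ is positive definite on $T=\{\xi\mid\langle\nabla f_i(z),\xi\rangle=0\ \text{ for all } i\in\sigma\}$.

**Lemma 5.** *If a weighted codebook has $\nu$ critical simplices of cardinality $k$, then it has at least $\nu$ bars in degrees $k-1$ and $k-2$ together.*

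*Proof.* Let $\sigma$ be critical at $z$ with value $t$. By (b) and strict convexity,
$$\max_{i\in\sigma}q_i\ge\sum_{i\in\sigma}\lambda_iq_i\ge t,$$
with equality throughout only at $z$. Hence $t(\sigma)=t$ and $\bigcap_{i\in\sigma}E_i(t)=\{z\}$. By (a), every simplex strictly containing $\sigma$ has a value larger than $t$.

By (b) and (c), the only linear relations between the gradients are the multiples of $(\lambda_i)$. The gradients indexed by a proper face of $\sigma$ are thus linearly independent. Some direction decreases all the corresponding functions, so this face has a value smaller than $t$.

Let $\mathcal C_{t^-}=\bigcup_{s<t}\mathcal C_s$. The critical simplices of cardinality $k$ and value $t$ are relative cycles of $(\mathcal C_t,\mathcal C_{t^-})$, and they occur in no boundary. So they are independent in $H_{k-1}(\mathcal C_t,\mathcal C_{t^-})$. By the long exact sequence, the dimension of this group is the number of births in degree $k-1$ plus the number of deaths in degree $k-2$ at level $t$. Summing over $t$ gives the result. □

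**Lemma 6.** *Let $\sigma$ be critical for $(f_i)$ at $z$, with value $t$.*

1. *Criticality is preserved by a diffeomorphism of $\mathbb R^N$, and by adding the same constant to all the functions.*
2. *If $f_i^\epsilon(\cdot)$ is jointly smooth in $\epsilon$ and its argument, with $f_i^0=f_i$, then for small $\epsilon$, $\sigma$ is critical for $(f^\epsilon_i)$ at a point that tends to $z$.*
3. *Let $G$ be smooth on $\mathbb R^N$. On $\mathbb R^N\times\mathbb R$, with last coordinate $v$, consider the functions $2f_i-G+v$ and the additional function $G-v$, indexed by $*$. Then $\sigma\cup\{*\}$ is critical for this family at $(z,G(z)-t)$.*

*Proof.* See Section A. □

## 3 A Delaunay filtration for ellipsoids

### 3.1 The method

We regard each $q_i$ as a point in the vector space of quadratic polynomials, and we take a lower convex hull in that space. Write $q_i=a_i+b_i$, with
$$a_i(x)=x^T\Sigma_i^{-1}x-2\langle\Sigma_i^{-1}c_i,x\rangle,\qquad b_i=q_i(0).$$
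If the anisotropy dimension is at most $r$, the polytope $A=\operatorname{conv}\{a_i\}$ has dimension at most $d+r$. For $a\in A$, set
$$\psi(a)=\min\big\{b\in\mathbb R\mid a+b\in\operatorname{conv}\{q_1,\dots,q_m\}\big\}.$$
The function $\psi$ is convex and piecewise affine, and $\psi(a_i)\le b_i$ for all $i$.

**Definition 7.** The *Delaunay complex* $\mathrm{Del}$ is the triangulation of $A$ given by the lower convex hull of the points $(a_i,b_i)$. Ties are broken by a sufficiently small generic perturbation of the $b_i$.

Such a perturbation refines the unperturbed subdivision [13, Section 2.3]. Thus $\psi$ is affine on each simplex of $\mathrm{Del}$, and $\psi(a_i)=b_i$ whenever $i$ is a vertex. The values $t(\sigma)$ are always those of the unperturbed codebook.

**Theorem 8.** *For every weighted codebook of anisotropy dimension at most $r$, the filtrations $(\mathrm{Del}_t)$ and $(X_t)$ have isomorphic persistent homology. The complex $\mathrm{Del}$ has $O(m^{\lceil (d+r)/2\rceil})$ simplices.*

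*Proof.* Fix $t$ and $x\in X_t$. The function $\varphi(a)=a(x)+\psi(a)$ is convex on $A$ and affine on each simplex. It satisfies $\varphi(a_i)\le q_i(x)$ for all $i$, with equality at the vertices of $\mathrm{Del}$. In particular, $\{\varphi\le t\}$ is convex and non-empty.

This set deformation retracts onto $|\mathrm{Del}[I(x,t)]|$. Indeed, each of its points has positive barycentric weight on the vertices where $\varphi\le t$. Shrink the weights of the other vertices continuously to zero, renormalising along the way. The point stays in $\{\varphi\le t\}$ during this motion. Hence $\mathrm{Del}[I(x,t)]$ is non-empty and contractible, and Lemma 2 applies.

The simplices of $\mathrm{Del}$ are faces of a polytope with at most $m$ vertices and dimension at most $d+r+1$. By the Upper Bound Theorem [23], there are $O(m^{\lfloor (d+r+1)/2\rfloor})$ of them. □

Computing this filtration takes one convex hull in dimension $d+r+1$, for which see [12]. Each value $t(\sigma)$ is then a convex program whose size depends only on $d$. Solvers for these programs are given in [18].

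### 3.2 Interpretation

When $r=0$, the $a_i$ are affine images of the centres. Then $\mathrm{Del}$ is the weighted Delaunay triangulation, and $\mathrm{Del}_t$ is the Delaunay–Čech complex of [1].

In general, $a_i$ encodes the natural parameter of $\mathcal N(c_i,\Sigma_i)$. If $\omega_i=\log\det\Sigma_i$, then $b_i$ is twice the log-partition function, up to a constant. So $\mathrm{Del}$ is the Bregman–Delaunay triangulation [4] of the $m$ Gaussians for the Kullback–Leibler divergence, and other weights give its weighted version. The Bregman structure asked for in [7] is therefore found in the space of parameters, while the filtration values are computed in $\mathbb R^d$.

### 3.3 Optimality

We now state the main result.

**Theorem 9.** *Let $d\ge1$, $r\ge0$ and $K=\min(d,\lceil (d+r)/2\rceil)$.*

1. *Every weighted codebook of anisotropy dimension at most $r$ has at most $C_d\,m^K$ bars. They are the bars of a simplicial filtration with at most $C_d\,m^K$ simplices.*
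2. *Let $\eta\in(0,1)$, $k\in[\![1,K]\!]$ and $m\ge k$. There is a weighted codebook of size $m$ and anisotropy dimension at most $r$, with diagonal matrices satisfying
$$(1-\eta)I_d\preceq\Sigma_i^{-1}\preceq(1+\eta)I_d,$$
that has at least $\lfloor m/k\rfloor^k$ bars. At least $\lfloor m/k\rfloor^k-\binom m{k-1}$ of them have degree $k-1$.*
3. *If $r\ge d$ and $k=d$, all the weights in 2 can be taken equal to $0$.*

*Proof.* The first point follows from Theorem 8 and Lemma 3. The other two are proved in Section B. □

A filtration has at least as many simplices as bars. So the size in the first point is optimal for every $d$ and $r$, and $\mathrm{Del}$ reaches it whenever $r\le d$. This includes all codebooks with diagonal covariance matrices. The exponent $K$ takes the following values in low dimensions.

| | $r=0$ | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|---|
| $d=2$ | 1 | 2 | 2 | 2 |
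| $d=3$ | 2 | 2 | 3 | 3 |
| $d=4$ | 2 | 3 | 3 | 4 |

The lower bound is proved by induction. With balls, multiplying the number of critical simplices by $n$ costs two dimensions, as in the classical constructions [16, 21]. We show that one dimension is enough if one more coefficient of $\Sigma_i^{-1}$ is allowed to vary, however slightly. The last coordinate $u$ of the previous configuration is replaced by $(w+y^2)/\theta$, with $\theta$ large. This spreads the configuration along a parabola, while changing second derivatives by only $O(1/\theta)$. Then $n$ new balls meet this parabola at different times, and each of them creates a copy of all the previous critical simplices.

## 4 Long bars and sparse approximation

Theorem 9 counts all the bars, however short. For long bars, the relevant parameter is elongation. In this section we assume that
$$\omega_i\ge0\qquad\text{and}\qquad I_d\preceq\Sigma_i\preceq\kappa^2I_d\qquad\text{for all }i. \tag{2}$$
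For a codebook with matrices between two positive multiples of $I_d$, this is arranged by shifting the levels and rescaling $\mathbb R^d$.

For $\alpha\ge1$, an *$\alpha$-approximation* is a simplicial filtration $(S_t)_{t>0}$ whose homology in degrees $p<d$ is multiplicatively $\alpha$-interleaved with that of $(X_t)$. That is, there are morphisms of persistence modules $H_p(X_t)\to H_p(S_{\alpha t})$ and $H_p(S_t)\to H_p(X_{\alpha t})$ whose compositions are induced by the inclusions.

### 4.1 Counting long bars

**Theorem 10.** *Let $d\ge2$.*

1. *Under (2), for all $t>0$ and $\epsilon\in(0,1]$, the map $H_*(X_t)\to H_*(X_{(1+\epsilon)^2t})$ has rank at most $C_d\,m\min(m,\kappa/\epsilon)^{d-1}$.*
2. *Let $\alpha\ge1$, $m\ge2d$ and $\kappa\ge\alpha\sqrt{5d}$. There are a codebook satisfying (2) and a level $t>0$ such that $H_{d-1}(X_t)\to H_{d-1}(X_{\alpha^2t})$ has rank at least $c_d\,m\min(m,\kappa/\alpha)^{d-1}$. Every $\alpha$-approximation of this codebook has at least that many simplices.*

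*Proof.* See Section C. □

In particular, without a bound on $\kappa$, no constant-factor approximation improves on the order $m^d$ in the worst case.

### 4.2 A filtration of linear size

Fix $\epsilon\in(0,1]$, and set $\gamma=1+\epsilon$ and $f_i=\sqrt{q_i}$. The radius after which $j$ can stand in for $i$ is
$$\tau(i,j)=\inf\big\{T\ge0\mid\{f_i\le\rho\}\subset\{f_j\le\gamma\rho\}\text{ for all }\rho\ge T\big\}\in[0,\infty].$$
We apply the greedy scheme of [10] to this asymmetric dissimilarity, in the spirit of [9].

**Algorithm 1: Sparse filtration**

```
Input : a weighted codebook satisfying (2), and epsilon

# Greedy ordering
Select any index first, and give it lambda = infinity;
while some index is not selected:
    select an unselected i maximising min{ tau(i,j) : j selected };
    let lambda_i be this maximum;

# Truncated cones in R^d x R
for each i with lambda_i > 0:
    K_i = { (x,rho) : f_i(x) <= min(rho, gamma*lambda_i),
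                      rho <= gamma^2*lambda_i };

Output : S_t = d-skeleton of the nerve of the sets
         { (x,rho) in K_i : rho <= sqrt(t) }
```

**Theorem 11.** *Under (2), Algorithm 1 returns a $(1+\epsilon)^2$-approximation with at most $m\,(C_d\,\kappa/\epsilon)^{d(d+1)^2}$ simplices.*

*Proof.* See Section D. □

The bound does not depend on the spread of the centres or of the weights. Theorem 10 shows that a polynomial dependence on $\kappa$ is necessary. We do not claim that the exponent $d(d+1)^2$ is optimal.

## 5 An illustration in the plane

**Example 12.** Fix $n$. Take $\theta$ large and then $\epsilon>0$ small. For $j\in[\![1,n]\!]$ and $s\in\{2\theta,4\theta,\dots,2n\theta\}$, consider
$$\tilde q_j(y,w)=\Big(1-\frac{4j}\theta\Big)(y^2+\epsilon w^2+w)+\theta y+2j^2,$$
$$p_s(y,w)=y^2+\epsilon w^2-w-(4s+\theta)y+2s^2+2\theta s.$$

In the coordinates $(y,\sqrt\epsilon\,w)$, these are $2n$ weighted discs. Their covariance matrices are multiples of the identity, and all tend to it as $\theta\to\infty$.

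This is the second step of Lemma 13 below, applied to the functions $(u-j)^2$, with the terms in $\epsilon w^2$ handled by Lemma 6. All the $n^2$ pairs $\{\tilde q_j,p_s\}$ are critical, so there are at least $n^2-2n$ bars in degree $1$. With exactly equal covariance matrices, any $2n$ weighted discs have only $O(n)$ bars.

## 6 Conclusion and perspectives

Delaunay methods extend to unions of ellipsoids, and the worst-case size of exact persistence is $\Theta(m^{\min(d,\lceil (d+r)/2\rceil)})$. The exponent depends on how many parameters of the covariance matrices vary, and not on how much they vary. Approximate persistence behaves differently, since it has linear size as soon as $\kappa$ is bounded.

Several questions remain. The bars built for Theorem 9 are short and are not all present at the same level. We do not know how large the Betti numbers of a single union of nearly round ellipsoids can be in high dimension. For $r>d$, our filtration of size $O(m^d)$ is extracted from a larger one, and a direct construction would be useful. Finally, it would be interesting to know whether the optimal codebooks of the $m$-PLM, for a distribution close to a manifold, avoid the worst case.

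## A Proof of Lemma 6

**Point 1.** By (b), $z$ is a stationary point of $\sum\lambda_if_i$. Its Hessian there transforms as a quadratic form under a diffeomorphism. Conditions (a), (b) and (c) are clearly invariant.

**Point 2.** This is the usual sensitivity argument of non-linear programming [6]. Consider the equations
$$f_i(z)=t\quad(i\in\sigma),\qquad\sum\lambda_i\nabla f_i(z)=0,\qquad\sum\lambda_i=1$$
in the unknowns $(z,t,\lambda)$. A vector $(\xi,\delta,\mu)$ in the kernel of their Jacobian satisfies
$$\langle\nabla f_i,\xi\rangle=\delta,\qquad\Big(\sum\lambda_i\nabla^2f_i\Big)\xi+\sum\mu_i\nabla f_i=0,\qquad\sum\mu_i=0.$$
Averaging the first equations with weights $\lambda_i$ gives $\delta=0$, so $\xi\in T$. Pairing the second equation with $\xi$ and using (d) gives $\xi=0$. Then (c) gives $\mu=0$.

The implicit function theorem provides a solution for small $\epsilon$, depending continuously on $\epsilon$. The strict inequalities in (a), the positivity of the multipliers and (c) are open conditions. The space $T$ keeps codimension $\operatorname{card}\sigma-1$, so it varies continuously, and (d) persists.

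**Point 3.** At $(z,G(z)-t)$, the function $2f_i-G+v$ equals $2f_i(z)-t$, and $G-v$ equals $t$. This gives (a).

Take the multipliers $\lambda_i/2$ for $i\in\sigma$, and $1/2$ for $*$. The corresponding combination of the functions is $\sum\lambda_if_i$, which gives (b).

Let $(\mu_i),\mu_*$ be an affine relation between the new gradients. We have $\sum\mu_i+\mu_*=0$, and the $v$-component gives $\sum\mu_i-\mu_*=0$. So $\mu_*=0$, and $(\mu_i)$ is an affine relation between the $\nabla f_i(z)$. It vanishes, which gives (c).

Finally, the new space $T$ is $\{(\xi,\langle\nabla G(z),\xi\rangle)\mid\xi\in T\}$, and the new Hessian acts only on $\xi$. This gives (d). □

## B Proof of Theorem 9

We call a triple $(N,a,k)$ *achievable* if the following holds for every $n\ge1$ and every $\eta\in(0,1)$. There are $kn$ functions on $\mathbb R^N$ of the form
$$q_i(x)=|x|^2+P_i(x),\qquad P_i(x)=\sum_{j\in J}\alpha_{ij}x_j^2+\ell_i(x), \tag{3}$$
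with at least $n^k$ critical simplices of cardinality $k$. Here the $\ell_i$ are affine, $|\alpha_{ij}|\le\eta$, and $J\subset[\![1,N-1]\!]$ has at most $a$ elements. Note that $P_i$ is affine in the last coordinate.

The triple $(1,0,1)$ is achievable, with the functions $(u-j)^2$ for $j\in[\![1,n]\!]$.

**Lemma 13.** *If $(N,a,k)$ is achievable, then so are $(N+2,a,k+1)$ and $(N+1,a+1,k+1)$.*

*Proof.* Start from a family (3) with parameter $\eta/2$. In both steps we build $kn$ functions $\tilde q_i$ and $n$ functions $p_s$, and we show that $\sigma\cup\{p_s\}$ is critical for every old critical simplex $\sigma$ of cardinality $k$ and every $s$. This gives $n^{k+1}$ critical simplices of cardinality $k+1$.

The new functions will be affine in their last coordinate $w$. To finish, we add $\epsilon w^2$ to all of them and replace $w$ by $w/\sqrt\epsilon$. By Lemma 6, the finitely many critical simplices survive if $\epsilon$ is small.

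*First step: two more dimensions.* For $(x,y,w)\in\mathbb R^N\times\mathbb R\times\mathbb R$ and $s\in[\![1,n]\!]$, set
$$\tilde q_i=|x|^2+2P_i(x)+y^2+w,\qquad p_s=|x|^2-y^2+2(y-s)^2-w.$$
The coefficients of $y^2$ all equal $1$, and the $\alpha_{ij}$ have been doubled.

Fix $s$, and let $\sigma$ be critical at $z$. Then $\sigma$ is critical at $(z,s)$ for the family $q_i(x)+(y-s)^2$. Apply Lemma 6.3 to this family, with $v=w$ and $G=|x|^2-y^2+2(y-s)^2$. The resulting functions are exactly the $\tilde q_i$ and $p_s$.

The critical point has $y=s$. There, $p_{s'}-p_s=2(s-s')^2>0$ for $s'\ne s$. Hence $\sigma\cup\{p_s\}$ is critical for the whole family.

*Second step: one more dimension and one more varying coefficient.* Write the old coordinates as $(x,u)\in\mathbb R^{N-1}\times\mathbb R$, so that
$$q_i=|x|^2+u^2+P_i(x,u),\qquad P_i(x,u)=P_i(x,0)+e_iu$$
for some real numbers $e_i$. Let $\theta$ be large. For $(x,y,w)\in\mathbb R^{N-1}\times\mathbb R\times\mathbb R$ and $s\in\{2\theta,4\theta,\dots,2n\theta\}$, set
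$$\tilde q_i=|x|^2+2P_i\Big(x,\frac{w+y^2}\theta\Big)+(w+y^2)+\theta y,$$
$$p_s=|x|^2-(w+y^2)+2(y-s)^2-\theta(y-2s).$$

Since $P_i$ is affine in $u$, these are quadratic polynomials without cross terms, and they are affine in $w$. In $\tilde q_i$, the coefficient of $x_j^2$ is $1+2\alpha_{ij}$ for $j\in J$ and $1$ otherwise. The coefficients of $y^2$ and of $w$ both equal $1+2e_i/\theta$. In $p_s$, the quadratic part is $|x|^2+y^2$, and the coefficient of $w$ is $-1$. For large $\theta$, the family therefore has the required form, with $y$ added to the set $J$.

Fix $s$, and use the coordinates
$$u=\frac{w+y^2}\theta,\qquad v=\theta(y-s+u).$$
This is a diffeomorphism of the $(y,w)$-plane, with inverse $y=s-u+v/\theta$ and $w=\theta u-y^2$. Substitution gives
$$\tilde q_i-\theta s=|x|^2+2P_i(x,u)+v,\qquad p_s-\theta s=|x|^2+2\Big(u-\frac v\theta\Big)^2-v. \tag{4}$$

The right-hand sides do not depend on $s$, and they are smooth in $1/\theta$. At $1/\theta=0$ they equal $2q_i-G+v$ and $G-v$, with $G=|x|^2+2u^2$. By Lemma 6.3, $\sigma\cup\{*\}$ is critical for this limit family. By Lemmas 6.1 and 6.2, for large $\theta$, the set $\sigma\cup\{p_s\}$ is critical for the family formed by the $\tilde q_i$ and $p_s$. Moreover, the coordinates $(x,u,v)$ of its critical point stay bounded as $\theta\to\infty$. In particular, $y-s$ stays bounded.

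It remains to check that the other functions $p_{s'}$ are larger at this point. We have
$$p_{s'}-p_s=2(s-s')\big[(s-s')+2(y-s)-\theta\big].$$
Since $|s-s'|\ge2\theta$ and $y-s$ is bounded, the bracket is non-zero and has the sign of $s-s'$ for large $\theta$. Hence $p_{s'}>p_s$, and $\sigma\cup\{p_s\}$ is critical for the whole family. □

**Proof of point 2.** Set $a=\min(r,k-1)$ and $b=k-1-a$. Starting from $(1,0,1)$, apply the first step $b$ times and the second step $a$ times. This shows that $(1+a+2b,\,a,\,k)$ is achievable.

This dimension is at most $d$. If $a=k-1$, it equals $k\le d$. Otherwise it equals $2k-1-r$, and $2k\le d+r+1$ because $k\le K$. We reach dimension $d$ by adding the squares of the missing coordinates to all the functions, which preserves criticality.

Take $n=\lfloor m/k\rfloor$. The functions (3) form a weighted codebook whose matrices $\Sigma_i^{-1}$ are diagonal, with entries in $[1-\eta,1+\eta]$. At most $a\le r$ of these entries depend on $i$, so the anisotropy dimension is at most $r$.

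By Lemma 5, there are at least $n^k$ bars in degrees $k-1$ and $k-2$ together. By Lemma 3, at most $\binom m{k-1}$ have degree $k-2$. Repeating one of the functions brings their number up to $m$ without changing $(X_t)$.

**Proof of point 3.** For $d=1$, the functions $(u-j)^2$ have zero weights. For $d\ge2$, the construction consists of $d-1$ applications of the second step. We only modify the end of the last one.

Before the term in $w^2$ is added, each of the $dn$ functions has the form $R_i(x,y)+\beta_iw$. Here $R_i$ is a strictly convex quadratic polynomial, and $\beta_i^2$ is as close to $1$ as we wish. Instead of $\epsilon w^2$, add $\epsilon h_iw^2$, where
$$h_i=\frac{\beta_i^2}{1+4\epsilon\min R_i}.$$
This perturbation is smooth in $\epsilon$ and vanishes at $\epsilon=0$. By Lemma 6.2, the critical simplices survive for small $\epsilon>0$. The minimum of the $i$-th function is now
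$$\min R_i-\frac{\beta_i^2}{4\epsilon h_i}=-\frac1{4\epsilon},$$
which does not depend on $i$.

Add $1/(4\epsilon)$ to all the functions and replace $w$ by $w/\sqrt\epsilon$. All the weights are then zero. The matrices are diagonal, so the anisotropy dimension is at most $d\le r$. Their last entries $h_i$ lie in $[1-\eta,1+\eta]$ for $\theta$ large and $\epsilon$ small. □

## C Proof of Theorem 10

**Point 1.** Lemma 3 gives the bound $C_dm^d$, so it suffices to prove the bound $C_d\,m(\kappa/\epsilon)^{d-1}$. We may assume $X_t\neq\emptyset$. Set $\rho=\sqrt t$.

Tile $\mathbb R^d$ by a grid of closed cubes of diameter $\epsilon\rho$. Let $U$ be the union of the cubes that meet $X_t$, and $W$ the union of the others. By (2), each $\sqrt{q_i}$ is $1$-Lipschitz. Hence
$$X_t\subset U\subset X_{(1+\epsilon)^2t},$$
and the rank is at most $\dim H_*(U)$. The Mayer–Vietoris sequence of $\mathbb R^d=U\cup W$ gives $\dim H_*(U)\le\dim H_*(U\cap W)$. The latter is at most the number of grid cells in $U\cap W$.

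Each such cell belongs to a cube that meets some $E_i(t)$, and to a cube that misses it. The first cube thus lies within distance $2\epsilon\rho$ of $\partial E_i(t)$. The convex set $E_i(t)$ lies in a ball of radius $\kappa\rho$, so this neighbourhood of its boundary has volume at most $C_d(\kappa\rho)^{d-1}\epsilon\rho$. It contains at most $C_d(\kappa/\epsilon)^{d-1}$ cubes. Summing over $i$ concludes.

**Point 2.** Set
$$n=\min\Big(\Big\lfloor\frac md\Big\rfloor-1,\ \Big\lfloor\frac{\kappa}{\alpha\sqrt{5d}}\Big\rfloor\Big)\ge1,\qquad t=\frac1{5\alpha^2}.$$
Consider the $d(n+1)\le m$ functions
$$q_{j,l}(x)=(x_j-l)^2+\kappa^{-2}\sum_{i\ne j}x_i^2,\qquad j\in[\![1,d]\!],\ l\in[\![0,n]\!].$$
They satisfy (2). On the boundary of each of the $n^d$ unit cells of $[0,n]^d$, their minimum is at most $dn^2/\kappa^2\le t$. At the centre of each cell, their minimum is at least $1/4>\alpha^2t$.

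Take $\lfloor m/(d(n+1))\rfloor\ge m/(4dn)$ distant translates of this block, and repeat a function if needed to obtain $m$ of them. The boundaries of all the cells are $(d-1)$-cycles of $X_t$. They are independent in the homology of the complement of the centres, and this complement contains $X_{\alpha^2t}$. So the rank is at least
$$\frac{m\,n^{d-1}}{4d}\ge c_d\,m\min(m,\kappa/\alpha)^{d-1}.$$

For an $\alpha$-approximation, this map factors through $H_{d-1}(S_{\alpha t})$. The dimension of that group is at most the number of simplices. □

## D Proof of Theorem 11

The function $f_i$ is the Euclidean norm of the affine map $x\mapsto(\Sigma_i^{-1/2}(x-c_i),\sqrt{\omega_i})$. So it is convex, and $K_i$ is closed and convex. Number the indices in the order of selection. The sequence $(\lambda_i)$ is non-increasing, and it has two properties.

- (G1) If $j<i$, then $\tau(i,j)\ge\lambda_i$.
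- (G2) If $\lambda_i<\rho$, there is $j$ with $\lambda_j\ge\rho$ and $\tau(i,j)<\rho$.

The first holds by definition. For the second, the indices with $\lambda_j\ge\rho$ form a non-empty initial segment. The next selected index maximises the minimum of $\tau$ over this segment, and its value is smaller than $\rho$.

**Interleaving.** For $\rho>0$, set $U_\rho=\{x\mid(x,\rho)\in\bigcup_iK_i\}$. We claim that
$$X_{\rho^2/\gamma^2}\subset U_\rho\subset X_{\rho^2}. \tag{5}$$
The second inclusion is clear. For the first, let $f_i(x)\le\rho/\gamma$. There is $j$ with $\lambda_j\ge\rho/\gamma$ and $f_j(x)\le\rho$: take $j=i$ if $\lambda_i\ge\rho/\gamma$, and use (G2) otherwise. Then $f_j(x)\le\rho\le\gamma\lambda_j$, so $(x,\rho)\in K_j$.

Next, let $(x,\rho)\in K_i$ and $\rho'>\rho$. If $\rho'\le\gamma^2\lambda_i$, then $(x,\rho')\in K_i$. Otherwise $f_i(x)\le\gamma\lambda_i<\rho'/\gamma$, and (5) applies. In both cases $x\in U_{\rho'}$.

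It follows that $(U_\rho)$ is increasing, and that $\bigcup_iK_i\cap(\mathbb R^d\times[0,\rho])$ deformation retracts vertically onto its top slice $U_\rho$. The projection to $\mathbb R^d$ is thus a homotopy equivalence onto $U_\rho$, compatible with the inclusions.

For finite families of compact convex sets, the homology of the union is isomorphic to that of the nerve, naturally with respect to inclusions of the sets [2]. Hence $H_p(S_t)\cong H_p(U_{\sqrt t})$ for $p<d$, naturally in $t$. Together with (5), this gives the $\gamma^2$-interleaving.

**Size.** Split the matrices $\kappa^{-2}I_d\preceq\Sigma^{-1}\preceq I_d$ into at most $(C_d\kappa^2/\epsilon)^{d(d+1)/2}$ classes of diameter at most $\epsilon/\kappa^2$ in operator norm. If $j$ and $l$ are in the same class, then $\Sigma_l^{-1}\preceq(1+\epsilon)\Sigma_j^{-1}$. By the triangle inequality,
$$f_l\le\Big(1+\frac\epsilon2\Big)f_j+D(j,l),\qquad D(j,l)=|c_j-c_l|+\big|\sqrt{\omega_j}-\sqrt{\omega_l}\big|.$$
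Therefore $\tau(j,l)\le2D(j,l)/\epsilon$.

Fix $i$ with $\lambda_i>0$. We count the indices $j<i$ such that $K_j$ meets $K_i$. If $\lambda_i=\infty$, then (G1) allows at most one earlier index in each class.

Assume now that $\lambda_i<\infty$. At a point of $K_i\cap K_j$, both $f_i$ and $f_j$ are at most $\gamma^2\lambda_i\le4\lambda_i$. Hence $|c_j-c_i|\le8\kappa\lambda_i$ and $\sqrt{\omega_j}\le4\lambda_i$. By (G1), two earlier indices $j,l$ in the same class satisfy $D(j,l)\ge\epsilon\lambda_i/2$. A volume argument in $\mathbb R^{d+1}$ leaves at most $(C_d\kappa/\epsilon)^{d+1}$ of them in each class.

In both cases, $i$ has at most $B=(C_d\kappa/\epsilon)^{(d+1)^2}$ earlier neighbours. Assign each simplex to its last vertex. Each index receives at most $(B+1)^d$ simplices of dimension at most $d$, which gives the stated bound. □
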